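# Tight Complexity Bounds for Reducing the Implicit Lagrangian of a Strongly Monotone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free descent method of Mangasarian and Solodov involves a small constant of order $\mu/\nu^2$, where $\mu$ is the modulus of strong monotonicity and $\nu$ bounds the Jacobian on the initial level set of the implicit Lagrangian. We show that this constant is intrinsic to the problem. Suppose that $\nu$ and $\nu/\mu$ exceed an absolute constant and that the dimension is large. Then every method, even a randomized one using derivatives of all orders, needs $\Omega(\nu^2/\mu)$ evaluations in the worst case to halve the implicit Lagrangian. A derivative-free method that knows $\mu$ and $\nu$ attains this order. If $\nu$ bounds the Jacobian everywhere, the lower bound persists for methods that use only merit values outside the level set, whereas unrestricted methods need $\Theta((\nu/\mu)\ln\nu)$ evaluations. In that case we also show that the best Q-linear factor for a deterministic method with two evaluations per iteration is $1-\Theta(\mu/\nu^3)$.

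**Keywords:** complementarity problems, implicit Lagrangian, derivative-free methods, lower complexity bounds, linear convergence

## 1. Introduction

Given a continuously differentiable map $F:\Re^n\to\Re^n$, the nonlinear complementarity problem asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0 .$$
We assume that $F$ is strongly monotone with modulus $\mu>0$, so that $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

Fix $\alpha>1$ and put $c_\alpha:=(\alpha^2-1)/(2\alpha)$. The *implicit Lagrangian* [6] is the merit function $M(x):=\sum_i\psi(x_i,F_i(x))$, where
$$\psi(a,b):=\begin{cases}c_\alpha b^2,& a\ge\alpha b,\ b\le\alpha a,\\ c_\alpha a^2,& a\le\alpha b,\ b\ge\alpha a,\\ ab-(a^2+b^2)/(2\alpha),& a\le\alpha b,\ b\le\alpha a,\\ \alpha(a^2+b^2)/2-ab,& a\ge\alpha b,\ b\ge\alpha a.\end{cases}\tag{1}$$
The gradient $(\psi_a,\psi_b)$ is Lipschitz continuous. Let $u(x)$ and $v(x)$ be the vectors with components $\psi_a(x_i,F_i(x))$ and $\psi_b(x_i,F_i(x))$, and let $r(x):=\min\{x,F(x)\}$. We shall use the following facts.

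**THEOREM 1** (See [5, 7, 14]) *For every $x\in\Re^n$:*

1. $\alpha^{-1}(\alpha-1)\|r(x)\|^2\le M(x)\le(\alpha-1)\|r(x)\|^2$.
2. $\langle u(x),v(x)\rangle\ge0$ *and* $\|u(x)+v(x)\|\ge\alpha^{-1}(\alpha-1)\|r(x)\|$.

Yamashita and Fukushima [14] introduced the derivative-free descent direction $-v-\beta u$. Under Lipschitz assumptions on $F$ and $\nabla F$, Mangasarian and Solodov [7] proved that a linesearch along it drives $M$ to zero Q-linearly. Their analysis takes $\beta\le2\mu/\nu^2$, where $\nu$ bounds $\|\nabla F\|$ on the level set of the starting point. The relative decrease that it guarantees per iteration is of order at most $\beta^2$. Linear rates were later obtained for other merit functions [3, 13].

In this paper we determine how far these rates can be improved. For $K\ge1$, let
$$\mathcal L_K:=\{x\mid M(x)\le KM(x^0)\},\qquad \kappa:=\nu/\mu .$$
Let $\mathcal P_K$ be the class of pairs $(F,x^0)$ such that $F$ has modulus $\mu$ and $\|\nabla F\|\le\nu$ on $\mathcal L_K$. Thus $\mathcal P_1$ is described by the two constants that determine $\beta$ in [7]. In the smaller class $\mathcal P_\infty$, the bound on $\nabla F$ holds on all of $\Re^n$.

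A *method* knows $\alpha,\mu,\nu,x^0$ and $F(x^0)$. It generates trial points $x^1,x^2,\dots$, including its output, as measurable functions of earlier answers and a random seed. Each trial point costs one *evaluation*. In our lower bounds $F$ is $C^\infty$, and an evaluation returns $F$ together with all its derivatives.

We call a method *$K$-confined* if, at trial points outside $\mathcal L_K$, it uses only the number $M(x^j)$. The method of [7] is 1-confined. So is every gradient, Newton or trust-region scheme that accepts only points of $\mathcal L_1$ and retains only the merit values of rejected points.

Let $\nu\ge C\max\{\mu,1\}$ for a suitable absolute constant $C$, let $0<\varepsilon\le1/2$, and let the dimension be unrestricted. We prove that the worst-case number of evaluations needed to reach $M(x)\le\varepsilon M(x^0)$ has the following order. The implied constants depend only on $\alpha$.

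| | all methods | 1-confined methods |
|---|---|---|
| $\mathcal P_1$ | $\nu^2/\mu+\kappa\ln(1/\varepsilon)$ | $\nu^2/\mu+\kappa\ln(1/\varepsilon)$ |
| $\mathcal P_\infty$ | $\kappa\ln(\nu/\varepsilon)$ | $\nu^2/\mu+\kappa\ln(1/\varepsilon)$ |

The lower bounds cover randomized methods that succeed with probability above $1/2$. The upper bounds are attained by deterministic derivative-free methods. Thus, with $\beta=2\mu/\nu^2$, the cost of halving $M$ on $\mathcal P_1$ can be brought down to order $1/\beta$ and no further. The second row shows that, even for bounded $\kappa$, confinement raises this cost from $\ln\nu$ to $\nu$.

We mention the closest complexity results. For globally Lipschitz strongly monotone problems, the extragradient method [4] converges linearly [11], and the order $\kappa\ln(1/\varepsilon)$ is optimal for reducing the distance to the solution [16]. That theory does not produce the term $\nu^2/\mu$, which appears to be new. Rudomanov et al. [9] obtain nearly tight bounds for monotone equations with $\|\nabla F\|\le L_0+L_1\|F\|$. Zhang et al. [15] do so for higher-order methods. Their bounds depend on the distance to a solution or on the diameter of the domain.

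We borrow several techniques. Chains of coordinates, resisting oracles and maxima that hide later coordinates go back to [8]. Bilinear chains are used in [16], random rotations in [2, 12], flat gates in [15], and a known linear map outside a large ball in [9]. Lemma 5 adapts the extragradient analysis of [1, 10]. The new ingredients are the hard problem of Lemma 3 and the use of the representation in Lemma 4 to remain inside the level set.

Norms are Euclidean, and $e_i$ is the $i$-th coordinate vector. Scalar functions act on vectors componentwise. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute in Section 2 and depend only on $\alpha$ in Section 3.

## 2. Hard Problems and Lower Bounds

In our main example, $M$ can be halved only by decreasing $x_1$. Doing so moves a second variable, which switches on about $\nu$ blocks of unknowns, one after another. Each block is a chain of about $\kappa$ hidden coordinates, and it must be traversed before the method can advance within the level set. A further modification prevents evaluations outside the level set from exposing later blocks.

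Fix a nondecreasing $C^\infty$ function $g$ with $g=0$ on $(-\infty,0]$ and $g=1$ on $[1,\infty)$. For $0<r_0<r_1$, the function
$$\omega(r):=g\big(\ln(r/r_0)/\ln(r_1/r_0)\big),\qquad\omega(0):=0,\tag{2}$$
vanishes for $r\le r_0$ and equals 1 for $r\ge r_1$. Moreover, $\sup_r r\omega'(r)\to0$ as $r_1/r_0\to\infty$.

Let $0<m\le1/64$. From now on, $\omega$ is given by (2) with $r_1=\delta:=m/8$ and with $r_0=\delta_0$ so small that $r\omega'(r)\le m/9$. For $p\ge2$ and $y\in\Re^p$, put
$$A(y):=\omega(|y_p|)y_pe_p+\sum_{l=1}^{p-1}\omega(\|(y_l,y_{l+1})\|)\,(y_{l+1}e_l-y_le_{l+1}).$$
The components of $A(y)$ differ by at most $2\delta$ from
$$y_2,\qquad y_{l+1}-y_{l-1}\quad(1<l<p),\qquad y_p-y_{p-1}.\tag{3}$$
Its Jacobian is the sum of a skew-symmetric matrix of norm at most 2, a diagonal matrix with entries in $[0,1]$, and terms containing $\omega'$. The latter have total norm at most $m/3$, as one sees by grouping even and odd $l$. Hence $\|\nabla A\|\le4$ and $A+(m/3)I$ is monotone.

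Let $D=Np$, and let $A$ act separately on the $N$ consecutive blocks of $y\in\Re^D$. Suppose that $f(\sigma,y)$ is convex and $C^\infty$, with $\nabla f(0)=0$ and with $\nabla f$ of at most linear growth. For $\zeta=(\tau,s,y)\in\Re^{D+2}$, write $z=(s,y)$ and $\sigma=\sqrt m\,s$, and define
$$G_f(\zeta):=\big(s,\ -\tau+\sqrt m\,\partial_\sigma f(\sigma,y),\ A(y)+\nabla_yf(\sigma,y)\big).$$
Then $G_f+(m/3)I$ is monotone, and $\|G_f(\zeta)\|\le C_f\|\zeta\|$ for some $C_f$. Let $\bar G_f$ consist of the last $D+1$ components of $G_f$, and put
$$E_f(\zeta):=mz+\bar G_f(\zeta).$$
For fixed $\tau$, the map $z\mapsto E_f(\tau,z)$ is continuous and strongly monotone, hence bijective.

Next, let $Q=(q_1,\dots,q_D)$ have orthonormal columns in $\Re^n$, all orthogonal to $e_1$ and $e_2$. Put $U:=(-e_1,e_2,Q)$ and $\lambda:=3\mu/m$. For $t,R>0$ and a cutoff function $\chi$, define
$$x^0:=(t,R,\dots,R),\qquad h:=x-x^0,\qquad\zeta:=U^\top h,$$
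$$F(x):=Re_1+3\mu h+\lambda\chi(\|h\|)\,UG_f(\zeta).\tag{4}$$
Note that $x_1=t-\tau$.

**LEMMA 1** *Given $f$, $t$ and $K$, one can choose $R$, $R_2$ and a smooth $\chi$ supported in $[0,R_2]$, independently of $n$ and $Q$, so that:*

1. *$F$ is strongly monotone with modulus $\mu$, and $\|\nabla F(x)\|\le4\mu+\lambda\|\nabla G_f(\zeta)\|$.*
2. *$M(x)$ can be computed from $h$ and $\zeta$, without further knowledge of $Q$.*
3. *$M(x^0)=c_\alpha t^2$, and every $x\in\mathcal L_K$ satisfies $\|h\|\le R_2$ and*
$$M(x)\ge c_\alpha\big((t-\tau)^2+\lambda^2\|E_f(\zeta)\|^2\big).\tag{5}$$

**Proof:** We take $1-\chi$ of the form (2), with $r|\chi'(r)|\le\mu/(\lambda C_f)$. The term of $\nabla F$ containing $\chi'$ then has norm at most $\mu$. Since $\lambda m/3=\mu$, the first assertion follows.

Put $B:=3\mu+\lambda C_f$, $\Delta F:=F(x)-F(x^0)$ and $\Delta r:=r(x)-r(x^0)$. Then $\|\Delta F\|\le B\|h\|$. At every point, the vectors $x-r(x)$ and $F(x)-r(x)$ are nonnegative and orthogonal. Therefore $\langle h-\Delta r,\Delta F-\Delta r\rangle\le0$, and
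$$\mu\|h\|^2\le\langle h,\Delta F\rangle\le(1+B)\|\Delta r\|\,\|h\|.$$
For $R\ge t$ we have $r(x^0)=te_1$. By Theorem 1, it follows that $\|h\|\le R_1$ on $\mathcal L_K$, where $R_1$ is independent of $R,\chi,n$ and $Q$. Choose $\chi=1$ on $[0,R_1+1]$, and choose $R_2$ large enough to meet the bound on $\chi'$.

Finally, take $R$ so large that $\|h\|\le R_2$ implies $F_1(x)>\alpha|x_1|$ and $x_i>\alpha|F_i(x)|$ for $i\ge2$. For such $h$, formula (1) gives
$$\frac{M(x)}{c_\alpha}=x_1^2+\sum_{i\ge2}F_i(x)^2=(t-\tau)^2+9\mu^2(\|h\|^2-\|\zeta\|^2)+\lambda^2\|mz+\chi(\|h\|)\bar G_f(\zeta)\|^2 .$$
For $\|h\|>R_2$, the value $F(x)$ does not involve $Q$. This proves the remaining assertions. □

The next lemma limits how quickly $Q$ can be discovered.

**LEMMA 2** *Suppose that in round $j=1,\dots,D$ a player names $h^j\in\Re^n$ and is then told $Q^\top h^j$ and $q_j$. Let $\delta_2>0$. If $n$ is large enough in terms of $D$ and $\delta_2$, then for every randomized player there is a $Q$ such that, with probability at least $1/2$,*
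$$\sum_{i\ge j}\langle q_i,h^j\rangle^2\le\delta_2^2\|h^j\|^2,\qquad j=1,\dots,D.\tag{6}$$
*For deterministic players, $n\ge2D+2$ suffices.*

**Proof:** Against a deterministic player, choose $q_j$ orthogonal to $e_1,e_2,q_1,\dots,q_{j-1},h^1,\dots,h^j$. All the sums in (6) are then zero.

In general, draw $Q$ uniformly. Let $W$ be the span of $e_1,e_2$ and the vectors $h^l,q_l$ named or disclosed so far. Let $\Pi$ be the orthogonal projection onto $W$, and put $Z:=\sum_{i=1}^D\|\Pi q_i\|^2$. Initially $Z=0$. Adjoining a unit vector $b\perp W$ raises $Z$ by $\|Q^\top b\|^2\le1$.

Let $Z_j$ be the increase caused by $h^j$. Orthogonal maps that fix $W$ pointwise leave all previous answers unchanged, so they preserve the conditional law of $Q$. Before $h^j$ is named, $\dim W\le2D$. Hence $\mathbb EZ_j\le D/(n-2D)$.

Just after $h^j$ is named, $Z\le j-1+\sum_lZ_l$, and $q_1,\dots,q_{j-1}$ contribute exactly $j-1$ to $Z$. Since now $h^j\in W$, the left side of (6) is at most $\|h^j\|^2\sum_lZ_l$. Markov's inequality and averaging over $Q$ finish the proof. □

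Let $P_j$ set the coordinates $y_{j+1},\dots,y_D$ to zero and leave all others unchanged. We call $f$ *sequential* if for every bounded set there is a $\delta_1>0$ such that, on this set and for every $j$,
$$\|(y_j,\dots,y_D)\|<\delta_1\quad\Longrightarrow\quad f(\sigma,y)=f(\sigma,P_jy).$$
We may assume $\delta_1\le\delta_0$. The terms of $A$ whose indices are all at least $j$ then vanish. Consequently, on a bounded open set, the same condition gives $G_f(\zeta)=P_jG_f(P_j\zeta)$.

We apply Lemma 2 as follows. Let $f$ be sequential, take $\delta_1$ for the open ball of radius $R_2+1$, and choose $\delta_2<\delta_1/R_2$. Answer the $j$-th trial point $x^j=x^0+h^j$ using the map
$$Re_1+3\mu h+\lambda\chi(\|h\|)\,UP_jG_f(P_jU^\top h),\tag{7}$$
which involves only $q_1,\dots,q_j$. This turns any method into a player. When (6) holds, the maps (4) and (7) agree near $x^j$, so the simulated run is the true run. Hence, for some $Q$, with probability at least $1/2$,
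$$|y_D|\le1/2\quad\text{at each of }x^1,\dots,x^D\text{ that lies in }\mathcal L_K.\tag{8}$$

We now construct the main example. Let $p:=\lfloor1/(32m)\rfloor$ and $\rho:=\sqrt m/4$. Fix an odd $C^\infty$ function $\vartheta$ with $\vartheta(\xi)=\xi$ on $[-1,1]$, $0\le\vartheta'\le1$ and $|\vartheta|\le2$. Define $H$ by $H(0)=0$ and $H'(\xi)=\omega(|\xi|)\vartheta(\xi)$. Then
$$0\le H(\xi)\le\xi^2/2,\qquad|H'|\le2,\qquad0\le H''\le2,\qquad H=0\ \text{ on }[-\delta_0,\delta_0].$$
For $k=1,\dots,N$, put
$$g_k(\sigma):=g(\sigma-16k),\qquad B_k:=H\big(y_{(k-1)p+1}-2g_k(\sigma)\big).$$
With $a_0:=1+2\sup|g''|$, define
$$f_0:=a_0\sigma^2+\sum_{i=1}^NB_i .$$
For $j=(k-1)p+l$ with $1\le l\le p$, define
$$f_j:=a_0\sigma^2+\sum_{i=1}^kB_i+(y_j-\tfrac12)^2-(\sigma-16k)(y_j-\tfrac12)-3-\frac lp .$$
Finally, let $\xi_0,\dots,\xi_D$ be independent random variables with an even $C^\infty$ density supported in $[-1/(4p),1/(4p)]$, and put
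$$f_*:=\mathbb E\max_{0\le j\le D}(f_j+\xi_j).$$
This smoothed maximum is $C^\infty$, and its gradient is a convex combination of the $\nabla f_j$. A piece lying more than $1/(2p)$ below another piece can be omitted from it.

**LEMMA 3** *The functions $f_0$ and $f_*$ are convex, and their gradients vanish at the origin and grow at most linearly. Moreover, with absolute constants $C_0\ge7$ and $C_1$:*

1. *$\|\nabla G_{f_0}\|\le C_0$ everywhere.*
2. *The set $\mathcal T:=\{\zeta\mid\|E_{f_0}(\zeta)\|\le\rho\}$ equals $\{\zeta\mid\|E_{f_*}(\zeta)\|\le\rho\}$, and $G_{f_*}=G_{f_0}$ near $\mathcal T$.*
3. *If $\zeta\in\mathcal T$ and $|y_D|\le1/2$, then $\tau\le C_1N\sqrt m$.*
4. *$f_*$ is sequential.*

**Proof:** The Hessian of $B_k$ is positive semidefinite apart from the term $-2H'g_k''$ in its $\sigma\sigma$ entry. For each $\sigma$, at most one $g_k$ has a nonzero first or second derivative. Hence $(a_0-1)\sigma^2+\sum_{i\le k}B_i$ is convex, and its Hessian is bounded by an absolute constant. The form $\sigma^2-\sigma y_j+y_j^2$ is also convex. This proves convexity of all $f_j$ and of $f_*$, the growth bounds, and the first assertion.

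We next show that on $\mathcal T$,
$$|y_j-g_k(\sigma)|\le1/4\qquad\text{for every index }j\text{ in block }k.\tag{9}$$
Denote the coordinates of this block by $y_1,\dots,y_p$, and let $\Delta:=\max_l|y_l-g_k|$. Put
$$\Xi:=|y_2+H'(y_1-2g_k)|+\sum_{1<l<p}|y_{l+1}-y_{l-1}|+|y_p-y_{p-1}|.$$
By (3) and the definition of $\mathcal T$,
$$\Xi\le\sqrt p\,\rho+mp(1+\Delta)+2\delta p .$$
The differences in $\Xi$ connect all $p$ indices. Thus $|y_l-y_1|\le\Xi$ for all $l$, and also $|y_1+H'(y_1-2g_k)|\le\Xi$. The function $Y\mapsto Y+H'(Y-2g_k)$ has slope at least 1, and its absolute value at $Y=g_k$ is at most $\delta$. Hence $|y_1-g_k|\le\Xi+\delta$. Using $mp\le1/32$, we obtain
$$\Delta\le2\Xi+\delta\le\frac18+\frac{1+\Delta}{16}.$$
So $\Delta\le1/5$, which proves (9).

By (9), $|y_j-\frac12|\le\frac34$ on $\mathcal T$, and $(\sigma-16k)(y_j-\frac12)\ge0$ unless $0<\sigma-16k<1$. Since $B_i\ge0$, it follows that on $\mathcal T$,
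$$f_j-f_0\le\tfrac9{16}+\tfrac34-3<-1\qquad(j\ge1).$$
Thus $f_*=f_0$ near $\mathcal T$. In particular $\nabla f_*(0)=\nabla f_0(0)=0$. For fixed $\tau$, the bijections $E_{f_0}(\tau,\cdot)$ and $E_{f_*}(\tau,\cdot)$ both map the section of $\mathcal T$ onto the ball of radius $\rho$. This proves the second assertion.

If $\zeta\in\mathcal T$ and $|y_D|\le1/2$, then (9) gives $g_N(\sigma)<1$, so $\sigma<16N+1$. The first component of $E_{f_0}$ now yields the third assertion:
$$\tau\le\rho+\sqrt m\,(\sigma+\partial_\sigma f_0)\le\sqrt m\,\big(\tfrac14+(1+2a_0)\sigma+4\sup g'\big)\le C_1N\sqrt m .$$

For the last assertion, let $j=(k-1)p+l$, and first consider a point with $y_j=\dots=y_D=0$. For $i>k$ we have $B_i\le2$, and $B_i=0$ if $\sigma\le16i$. If $j'=(k'-1)p+l'>j$, then
$$f_j-f_{j'}\ge(8-2)(k'-k)+(l'-l)/p\ge1/p .$$
If $\sigma\ge16(k+1)$, then also
$$f_j-f_0\ge(\tfrac12-\tfrac18)(\sigma-16k)-4\ge2 .$$
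On a bounded set, these gaps stay above $1/(2p)$ when $\|(y_j,\dots,y_D)\|<\delta_1$ and $\delta_1\le\delta_0$ is small enough. The dominated pieces can then be omitted at both $(\sigma,y)$ and $(\sigma,P_jy)$. The pieces $f_1,\dots,f_j$ take the same values at these two points. So does $f_0$ when $\sigma<16(k+1)$, because then $B_i=0$ for all $i>k$. Hence $f_*(\sigma,y)=f_*(\sigma,P_jy)$. □

We can now prove the main result.

**THEOREM 2** *There are absolute constants $c,C$ with the following property. Let $\alpha>1$, $K\ge1$ and $\nu\ge C\max\{\mu,\sqrt K\}$. Then there is an integer $D\ge c\,\nu^2/(\mu\sqrt K)$ such that, for all sufficiently large $n$:*

1. *For every method there is a $C^\infty$ problem in $\mathcal P_K$ on which, with probability at least $1/2$,*
$$M(x^j)>\tfrac12M(x^0),\qquad j=1,\dots,D .$$
2. *For every $K$-confined method there is such a problem in $\mathcal P_\infty$.*

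*For deterministic methods, $n\ge2D+2$ suffices.*

**Proof:** Choose
$$\lambda=\frac{\nu}{2C_0},\qquad m=\frac{3\mu}\lambda,\qquad N=\left\lfloor\frac{\lambda}{16C_1\sqrt K}\right\rfloor,\qquad t=\frac{\lambda\rho}{\sqrt K}.$$
For large $C$ we have $m\le1/64$, $N\ge1$ and $4\mu+\lambda C_0\le\nu$. Also $D=Np\ge c\nu^2/(\mu\sqrt K)$. Whether (4) is built from $f_*$ or from $f_0$, inequality (5) and Lemma 3 show that
$$x\in\mathcal L_K\quad\Longrightarrow\quad\zeta\in\mathcal T.\tag{10}$$

For the first assertion use $f_*$. By (10) and Lemmas 1 and 3, the problem belongs to $\mathcal P_K$. Since $f_*$ is sequential, (8) holds with probability at least $1/2$ for some $Q$.

For the second assertion use $f_0$, which gives a problem in $\mathcal P_\infty$. The player of Lemma 2 can compute $M(x^j)$, by Lemma 1. If $x^j\notin\mathcal L_K$, this number is all that the method uses. If $x^j\in\mathcal L_K$, then $G_{f_0}=G_{f_*}$ near $U^\top h^j$. The answer obtained from (7) with $f=f_*$ is therefore correct whenever (6) holds. So we again obtain (8).

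In both cases, let $x^j\in\mathcal L_K$ with $j\le D$. By (8), (10) and Lemma 3, $\tau\le C_1N\sqrt m\le t/4$. Then (5) gives $M(x^j)\ge\frac9{16}M(x^0)$. Points outside $\mathcal L_K$ have $M(x^j)>M(x^0)$. □

A single chain gives a complementary bound, valid for all methods on $\mathcal P_\infty$.

**THEOREM 3** *There is an absolute constant $C$ such that the following holds for $\kappa\ge C$, $D\ge2$ and all sufficiently large $n$. For every method there is a $C^\infty$ problem in $\mathcal P_\infty$ on which, with probability at least $1/2$,*
$$M(x^j)\ge\frac{M(x^0)}{1+C\nu^{-2}\exp(CD/\kappa)},\qquad j=1,\dots,D .$$

**Proof:** Keep $\lambda$ and $m$ as in the last proof. Take $K=N=1$, $p=D$ and $f=\frac12(y_1-\sigma)^2$. This function is sequential and $\|\nabla G_f\|\le7\le C_0$. Thus the problem is in $\mathcal P_\infty$, and we may assume (8).

Number the components of $E_f$ from 0 to $D$. Up to errors of at most $2\delta$, they are
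$$-\tau+\sqrt m(2\sigma-y_1),\qquad(1+m)y_1+y_2-\sigma,$$
$$my_l+y_{l+1}-y_{l-1}\quad(1<l<D),\qquad(1+m)y_D-y_{D-1}.$$
Put $\pi_0=1$, $\pi_1=2\sqrt m$, $\pi_2=(1+2m)\sqrt m$, and $\pi_{l+1}=\pi_{l-1}+m\pi_l$ for $2\le l<D$. By induction, $0<\pi_l\le2\sqrt m(1+m)^{l-1}$ for $l\ge1$. Hence $\|\pi\|^2\le2\exp(2mD)$.

The variables $\sigma,y_1,\dots,y_{D-1}$ cancel when the displayed expressions are combined with weights $\pi_l$. If $|y_D|\le1/2$, we therefore have $\tau\le\|\pi\|\,\|E_f\|+t_0$, where $t_0$ depends only on $m$ and $D$. For $x^j\in\mathcal L_1$, the Cauchy–Schwarz inequality and (5) give
$$t-t_0\le(t-\tau)+\|\pi\|\,\|E_f\|\le t\,\big(1+\|\pi\|^2/\lambda^2\big)^{1/2}\big(M(x^j)/M(x^0)\big)^{1/2}.$$
Taking $t$ large proves the claim, which is trivial outside $\mathcal L_1$. □

We record three consequences of these constructions.

First, for $\nu$ above an absolute constant and $\varepsilon\le1/2$, Theorem 3 shows that $c\kappa\ln(\nu/\varepsilon)$ evaluations are needed to reach $M(x)\le\varepsilon M(x^0)$. Together with Theorem 2, this gives all the lower bounds in the table.

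Second, suppose that a deterministic method uses two evaluations per iteration and guarantees a Q-linear factor $q$ for $M$ on $\mathcal P_\infty$. Taking $D=2\lceil\kappa\rceil$ gives $q^{\lceil\kappa\rceil}\ge(1+C\nu^{-2})^{-1}$, so
$$q\ge1-C\mu/\nu^3.\tag{11}$$

Third, the smoothness hypotheses of [7] do not affect these bounds. The second derivatives of (4) are bounded independently of $n$ and $Q$. Replacing $(F,x^0)$ by $(\Gamma F(\cdot/\Gamma),\Gamma x^0)$ divides them by $\Gamma$, while preserving $\mu$, $\nu$ and all ratios of merit values. Thus we may require $\nabla F$ to be $\nu$-Lipschitz on $\Re^n$ in both theorems.

## 3. Matching Methods and Their Convergence

In this section $\nu\ge1$, and $\Lambda\ge1$ is a Lipschitz constant of $\nabla\psi$. Since $\psi\ge0$, Theorem 1 gives
$$cM(x)\le\|u(x)\|^2+\|v(x)\|^2\le2\Lambda M(x).\tag{12}$$
On $\mathcal P_1$ we have no bound on $\nabla F$ outside $\mathcal L_1$, so our method must stay within that set. We first express $M$ in a form suited to this purpose. Define
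$$\psi^\sharp(a,b):=\max_{e\in\Re}\{\psi(a,b+e)-\Lambda e^2\},\qquad\varphi(a,b):=\operatorname{sgn}(\min\{a,b\})\sqrt{\psi^\sharp(a,b)}.$$

**LEMMA 4** *The function $\varphi$ is nondecreasing in each argument. For some $c_1,c_2>0$ depending only on $\alpha$, it is $c_2$-Lipschitz and satisfies $\varphi(a+s,b+s)-\varphi(a,b)\ge c_1s$ for $s\ge0$. For all $x,b\in\Re^n$,*
$$M(x)\le\|\varphi(x,b)\|^2+\Lambda\|F(x)-b\|^2,\tag{13}$$
*with equality when $F(x)-b=v(x)/(2\Lambda)$.*

**Proof:** The maximand is strongly concave, and its maximizer is characterized by $2\Lambda e=\psi_b(a,b+e)$. If $\min\{a,b\}=0$, then $e=0$ and $\psi^\sharp(a,b)=0$. Thus $\varphi^2=\psi^\sharp$, which gives (13) and its equality case.

By Danskin's theorem, $\psi^\sharp$ is continuously differentiable, with $\nabla\psi^\sharp(a,b)=\nabla\psi(a,b+e)$. The map $b'\mapsto b'-\psi_b(a,b')/(2\Lambda)$ is an increasing bijection that fixes every $b'$ with $\min\{a,b'\}=0$. Hence $\min\{a,b\}$ and $\min\{a,b+e\}$ have the same sign.

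When this sign is nonzero, (1) shows that each partial derivative of $\psi$ has that sign or vanishes, and that they do not both vanish. At such points $\varphi_a,\varphi_b\ge0$ and $\varphi_a+\varphi_b>0$. Near the positive $a$-axis, $\varphi$ is a positive multiple of $b$. Near the positive $b$-axis, it is a positive multiple of $a$. So $\nabla\varphi$ is continuous and satisfies these inequalities everywhere off the origin. It is homogeneous of degree zero, and compactness of the unit circle provides $c_1$ and $c_2$. □

A *state* is a pair $(x,b)$. We associate with it the vectors
$$w:=\varphi(x,b),\qquad e:=F(x)-b,$$
and call it *tight* if $e=v(x)/(2\Lambda)$. We use two moves. Apart from evaluating $F$, each requires only the solution of scalar equations, which are uniquely solvable by Lemma 4.

A *shift by $\delta\in[0,\|w\|]$* replaces the state by $(x-\xi,b-\xi)$, where
$$\varphi(x-\xi,b-\xi)=(1-\delta/\|w\|)\,w .$$
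It does nothing if $w=0$. It lowers $\|w\|$ by $\delta$, and $\|\xi\|\le\delta/c_1$. If $F$ is $\nu$-Lipschitz along the step, then $\|e\|$ grows by at most $2\nu\delta/c_1$.

An *extragradient move with stepsize $\eta>0$* leaves $w$ unchanged. For $z\in\Re^n$, let $T(z)$ be the solution $\xi$ of $\varphi(x-\eta\xi,z-\xi)=w$. The move computes
$$d:=T(F(x)),\quad y:=x-\eta d,\quad d^+:=T(F(y)),\quad x^+:=x-\eta d^+,\quad b^+:=F(y)-d^+ .$$

**LEMMA 5** *Each $d_i$ lies between $0$ and $e_i$, and $\|d^+-d\|\le\|F(y)-F(x)\|$. If $\eta\nu\le1/2$ and $\|F(x^+)-F(y)\|\le\nu\|x^+-y\|$, then $e^+:=F(x^+)-b^+$ satisfies*
$$\|e^+\|\le(1-\eta\mu/3)\|e\| .$$

**Proof:** By Lemma 4, any two points $(a,b),(a',b')$ on one level curve of $\varphi$ satisfy $(a-a')(b-b')\le0$. For $\xi=T(z)$ and $\xi'=T(z')$, this reads
$$(\xi_i-\xi_i')^2\le(\xi_i-\xi_i')(z_i-z_i').$$
Since $T(b)=0$, the first two claims follow.

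The three points $(x_i,b_i)$, $(y_i,F_i(x)-d_i)$ and $(x_i^+,b_i^+)$ lie on one level curve, so their coordinates are oppositely ordered. The rearrangement inequality gives
$$\langle b,x-y\rangle+\langle F(x)-d,y-x^+\rangle+\langle b^+,x^+-x\rangle\le0 .$$
Subtract this from $\langle F(x)-F(x^+),x-x^+\rangle\ge\mu\|x-x^+\|^2$ and divide by $\eta$. We obtain
$$\langle e,d\rangle+\langle d,d^+-d\rangle-\langle e^+,d^+\rangle\ge\eta\mu\|d^+\|^2,$$
or equivalently
$$\|e\|^2-\|e^+\|^2\ge\|e-d\|^2+\|d^+-d\|^2-\|e^+-d^+\|^2+2\eta\mu\|d^+\|^2 .$$
Now $\|e^+-d^+\|=\|F(x^+)-F(y)\|\le\frac12\|d^+-d\|$. The right side is therefore at least
$$3\|e^+-d^+\|^2+2\eta\mu\|d^+\|^2\ge\eta\mu\|e^+\|^2 .$$
The claim follows because $\eta\mu\le1/2$. □

Next we define a *descent step with margin $S\ge0$* from a point $x$ with $M(x)>0$. Write $u=u(x)$ and $v=v(x)$.

- *Case 1:* If $\|u\|\ge2\nu\|v\|$, set $x^+:=x-u/(4\Lambda\nu^2)$.
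- *Case 2:* If $\|u\|<2\nu\|v\|$ and $\sqrt S\le\|v\|/\kappa$, set $x^+:=x-\mu v/(2\Lambda\nu^2)$.
- *Case 3:* Otherwise, make an extragradient move from the tight state at $x$, with $\eta:=\min\{1,\sqrt S/\|v\|\}/(4\nu)$.

The step costs at most two evaluations, including that of $F(x^+)$.

**LEMMA 6** *Suppose that $\|\nabla F\|\le\nu$ on $X:=\{z\mid M(z)\le M(x)+S\}$. Then the descent step evaluates $F$ only in $X$. In Case 1,*
$$M(x)-M(x^+)\ge cM(x)/\nu^2,\qquad\|v(x^+)\|^2\le CM(x)/\nu^2 .$$
*In Cases 2 and 3, $\|v\|^2\ge cM(x)/\nu^2$ and*
$$M(x)-M(x^+)\ge\frac c\kappa\|v\|\,\min\big\{\|v\|,\ \max\{\sqrt S,\|v\|/\kappa\}\big\}.\tag{14}$$

**Proof:** Whenever the segment $[x,z]$ lies in $X$, Lipschitz continuity of $\nabla\psi$ gives
$$M(z)\le M(x)+\langle u,z-x\rangle+\langle v,F(z)-F(x)\rangle+\Lambda\nu^2\|z-x\|^2.\tag{15}$$

*Cases 1 and 2.* For $\theta$ up to the prescribed stepsize, and as long as the segment stays in $X$, inequality (15) yields respectively
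$$M(x-\theta u)\le M(x)-\theta\|u\|^2/4,\qquad M(x-\theta v)\le M(x)-\theta\mu\|v\|^2/2 .$$
The second bound uses $\langle u,v\rangle\ge0$ and strong monotonicity. Since $\nabla M=u+\nabla F^\top v$, the directional derivative at $x$ is negative in each case. So $M$ initially decreases along the ray, and the displayed bounds prevent it from returning to $M(x)$ within the step. They therefore hold at the full stepsize.

In Case 1 we also have $\|v(x^+)\|\le\|v\|+2\Lambda\nu\|x^+-x\|\le\|u\|/\nu$. Together with (12), these estimates prove all claims for Cases 1 and 2. The lower bound on $\|v\|$ in Case 3 follows from (12) as well.

*Case 3.* Here $v=2\Lambda e$ and $\|u\|\le4\Lambda\nu\|e\|$. Consider the convex set
$$Y:=\{x-\theta e+\xi\mid0\le\theta\le\eta,\ \|\xi\|\le6\eta^2\nu\|e\|\}.$$
We claim that $Y\subset X$. For $t\in[0,1]$, put $Y_t:=x+t(Y-x)$, and suppose that $Y_t\subset X$. Let $z=x-\theta e+\xi\in Y_t$, where $x-\theta e\in Y_t$ as well. We have $\langle u,e\rangle\ge0$ and $\langle v,F(x-\theta e)-F(x)\rangle\le0$. Hence (15) gives
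$$M(z)-M(x)\le(\|u\|+\nu\|v\|)\|\xi\|+\Lambda\nu^2\|z-x\|^2\le43\Lambda\eta^2\nu^2\|e\|^2<S .$$
The set of $t$ with $Y_t\subset X$ is thus open and closed in $[0,1]$, and it contains 0. This proves the claim.

We now show that the move stays in $Y$. Put $\Delta_i:=e_i-d_i$. The state is tight and the move preserves $w$, so
$$\psi(x_i,F_i(x))-\Lambda e_i^2=\psi^\sharp(x_i-\eta d_i,b_i+\Delta_i)\ge\psi(x_i-\eta d_i,F_i(x)+\Delta_i)-\Lambda e_i^2 .$$
Consequently
$$0\ge-\eta d_iu_i+2\Lambda e_i\Delta_i-\tfrac\Lambda2(\eta^2d_i^2+\Delta_i^2).$$
Both $d_i$ and $\Delta_i$ lie between 0 and $e_i$, so $|\Delta_i|\le\eta|u_i|/\Lambda+\eta^2|e_i|$. Thus $\|e-d\|\le5\eta\nu\|e\|$ and $y\in Y$. Lemma 5 then gives $\|d^+-d\|\le\eta\nu\|e\|$, so $x^+\in Y$. Finally, by (13) and Lemma 5,
$$M(x)-M(x^+)\ge\Lambda(\|e\|^2-\|e^+\|^2)\ge\Lambda\eta\mu\|e\|^2/3,$$
which proves (14). □

**ALGORITHM 1** *Choose sufficiently small constants $\gamma_1,\gamma_2>0$, depending only on $\alpha$. Start from $x=x^0$, and stop as soon as $M(x)\le\varepsilon M(x^0)$.*

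*Phase 1. Put $S:=M(x^0)-M(x)$. If Case 1 applies, take that step and go to Phase 2. Otherwise, if $S>\|v(x)\|^2$, go to Phase 2. Otherwise take a descent step with margin $S$ and repeat Phase 1.*

*Phase 2. Start from the tight state at $x$. Repeatedly make a shift by*
$$\delta:=\min\Big\{\|w\|,\ \frac{\gamma_1}{\kappa\nu}\sqrt{M(x^0)-\|w\|^2}\Big\},$$
*followed by an extragradient move with $\eta:=\gamma_2/\nu$.*

Phase 1 moves away from the boundary of $\mathcal L_1$. Phase 2 uses the room gained to take longer and longer shifts. In that phase $M$ may increase from one point to the next, but it stays below $M(x^0)$.

**THEOREM 4** *Let $\nu\ge\max\{\mu,1\}$ and $0<\varepsilon\le1/2$. With constants depending only on $\alpha$:*

1. *On $\mathcal P_1$, Algorithm 1 evaluates $F$ only in $\mathcal L_1$ and stops after at most $C(\nu^2/\mu+\kappa\ln(1/\varepsilon))$ evaluations.*
2. *On $\mathcal P_2$, repeated descent steps with margin $S=M(x)$ satisfy $M(x^+)\le(1-c\mu/\nu^3)M(x)$.*
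3. *On $\mathcal P_\infty$, a derivative-free method reaches $M(x)\le\varepsilon M(x^0)$ in at most $C\kappa\ln(\nu/\varepsilon)$ evaluations.*

**Proof:** By the dilation used at the end of Section 2, we may assume that $M(x^0)=1$.

Whenever Phase 1 repeats, $S\le\|v\|^2\le2\Lambda(1-S)$. Hence $M(x)=1-S\ge1/(1+2\Lambda)$, and Lemma 6 gives $\|v\|\ge c/\nu$. By (14), the next margin satisfies
$$S^+\ge S+\gamma\max\{\sqrt S,\gamma\}\ge(\sqrt S+\gamma/3)^2,\qquad\gamma:=c/(\kappa\nu).$$
Since $S\le1$, Phase 1 takes $O(\kappa\nu)$ steps. For either exit from this phase, Lemma 6 shows that its final point satisfies
$$1-M(x)\ge c\max\{\|v(x)\|^2,\nu^{-2}\}.$$

In Phase 2, write $\Sigma:=1-\|w\|^2$. Initially $\Sigma=1-M(x)+\Lambda\|e\|^2$ and $e=v/(2\Lambda)$. So there are $\theta\in[\frac12,1)$ and $c_0>0$, depending only on $\alpha$, for which
$$\sqrt\Lambda\,\|e\|\le\theta\sqrt\Sigma,\qquad\sqrt\Sigma\ge c_0/\nu.\tag{16}$$
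We show that (16) is preserved and that all evaluations lie in $\mathcal L_1$.

Let $\varrho:=c_3\sqrt\Sigma/\nu$, where $0<c_3\le1$. If $\|z-x\|\le\varrho$ and $[x,z]\subset\mathcal L_1$, then (13) and (16) give
$$M(z)\le(\|w\|+c_2\varrho)^2+\Lambda(\|e\|+\nu\varrho)^2\le1-\Sigma\Big(1-\frac{2c_2c_3}{c_0}-c_2^2c_3^2-(\theta+c_3\sqrt\Lambda)^2\Big).$$
Fix $c_3$ so small that the right side is less than 1. By continuity along rays, the whole ball of radius $\varrho$ about $x$ lies in $\mathcal L_1$.

Take $\gamma_2:=c_3/5$ and $\gamma_1:=\min\{c_1\gamma_2/(12\sqrt\Lambda),c_0,\frac12\}$. The shift moves $x$ by at most $\gamma_2\sqrt\Sigma/\nu$. After it,
$$\sqrt\Lambda\,\|e\|\le\theta\sqrt\Sigma\,(1+\eta\mu/3),$$
where $\Sigma$ still denotes the value before the shift. By Lemma 5, the points $y$ and $x^+$ are then within $4\gamma_2\sqrt\Sigma/\nu$ of the shifted point. All these points lie in the ball. The extragradient move therefore multiplies $\|e\|$ by at most $1-\eta\mu/3$. Since $\Sigma$ does not decrease, (16) is restored.

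To count iterations, put $\gamma':=\gamma_1/(\kappa\nu)\le\min\{\sqrt\Sigma,\frac12\}$. While $\|w\|\ge\frac12$, each shift raises $\Sigma$ by at least $\gamma'\sqrt\Sigma/2$, and hence raises $\sqrt\Sigma$ by at least $\gamma'/6$. Afterwards, each shift lowers $\|w\|$ by at least $\gamma'/2$ or makes it zero. Thus $w=0$ after $O(\kappa\nu)$ iterations. After $i$ further iterations,
$$M(x)\le\Lambda\|e\|^2\le\big(1-\gamma_2/(3\kappa)\big)^{2i}.$$
Each iteration costs at most three evaluations, so the first assertion follows.

For the second assertion, the set $X$ of Lemma 6 is contained in $\mathcal L_2$. By (12), $\sqrt S\ge\|v\|/\sqrt{2\Lambda}$. Lemma 6 therefore gives a decrease of at least $cM(x)/(\kappa\nu^2)$ in every case.

For the third assertion, start from the tight state at $x^0$ and shift by $\|w\|$. This gives $w=0$ and $\|e\|\le C\nu$. Then make extragradient moves with $\eta=1/(2\nu)$, and apply Lemma 5 and (13). □

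Since $\mathcal P_\infty\subset\mathcal P_2\subset\mathcal P_1$, Theorem 4 gives all the upper bounds in the table. Its second assertion matches (11).

## 4. Concluding Remarks

For large $\nu$ and $\nu/\mu$, and in high dimension, halving the implicit Lagrangian costs $\Theta(\nu^2/\mu)$ evaluations when the Jacobian is bounded by $\nu$ on the initial level set. Derivatives and randomization do not change this order, and the constant in the lower bound is independent of $\alpha$.

The factor $\nu$ beyond the condition number reflects the dependence of $M$ on the scale of $F$. If $\nu$ is a global Lipschitz constant, one can work with $F/\nu$ instead. The resulting method need not be confined for the original merit function, so it can escape the second assertion of Theorem 2. If the bound holds only on the level set, the first assertion shows that no rescaling or change of merit function avoids the cost.

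Our methods require $\mu$ and $\nu$, and the randomized lower bounds use very large dimensions. We have not determined the complexity in fixed dimension, or whether the same upper bounds hold when these constants are unknown.
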